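# A doubly exponential threshold for the continuous assignment bound in earliness-tardiness scheduling

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sourd's lower bound for one-machine earliness-tardiness scheduling charges each task at a piecewise linear rate and solves a continuous assignment problem. His rates have at most four segments. With one segment per time unit, the best bound of this kind is the time-indexed linear programming bound. We study how many segments are needed to approach it.

Let $s_1,s_2,\ldots=2,3,7,43,\ldots$ be Sylvester's sequence, which grows doubly exponentially. For every $n\ge4$, we construct an instance with $n$ tasks whose optimum and time-indexed bound both equal 1, but for which no admissible rates with fewer than $s_{n-3}$ segments each give a positive bound. Conversely, for every instance with integer processing times and due dates, there exist admissible rates with at most $s_{n+3}$ segments that recover the time-indexed bound up to a relative error $2^{-\Omega(2^n/n)}$, whatever the horizon and the penalties.

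## 1 Introduction

Exact methods for just-in-time scheduling depend on lower bounds, and the size of the strong relaxations grows with the length $T$ of the horizon. This is the case for the transportation bound of Sourd and Kedad-Sidhoum [12]. Sourd [11] removed the dependence on $T$ by means of the *continuous assignment problem* (CAP), in which tasks may be interrupted and are charged at piecewise linear rates. The bound is valid whenever the rates are *admissible*, that is, never overcharge an uninterrupted task.

Sourd uses rates with at most four segments and suggests optimizing the position of one breakpoint. He also observes that rates which charge every position exactly need a number of segments depending on $T$. This does not tell how many segments a good *bound* needs. At the other extreme, Pan and Shi [9] proved that the best rates with one constant segment per time unit give exactly the value LP of the time-indexed relaxation. To our knowledge, neither a lower bound on the number of segments needed to approach LP nor an upper bound independent of the numerical data was known.

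We give both. Let $B_k$ be the best CAP bound over all admissible rates with at most $k$ segments each, where the rates may depend on the whole instance. For earliness-tardiness costs with integer processing times and due dates, we prove the following.

1. For every $n\ge4$, an instance with $n$ tasks and penalties in $\{0,1,2\}$ has optimum $\mathrm{OPT}=\mathrm{LP}=1$, while $B_k=0$ for all $k<s_{n-3}$. Ten tasks can thus require more than $10^{13}$ segments.
2. In another family, with $O(\log T)$ tasks and $\mathrm{OPT}=\mathrm{LP}=1$, we have $B_k=0$ for all $k<(T-6)/4$. The $T$ segments of Pan and Shi are therefore optimal up to a constant factor.
3. Every instance satisfies $B_k\ge(1-2^{-\Omega(2^n/n)})\,\mathrm{LP}$ for $k=s_{n+3}$. The first result is thus tight up to a shift of six in the number of tasks.
4. The error cannot be removed. For every $k$, an instance with three tasks has $B_k\le(1-\frac1{2k+1})\,\mathrm{LP}$ and $\mathrm{LP}>0$.

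Section 2 defines the bounds and discusses related work. Section 3 proves the upper bound for general piecewise linear costs. Section 4 gives the earliness-tardiness constructions, which can be read independently of Section 3.

## 2 Problem description

### 2.1 The primal problems

Tasks $1,\ldots,n$ with integer processing times $p_i\ge1$ must be processed without preemption on one machine during $[0,T]$, where $T>\sum_i p_i$ is an integer. Completing task $i$ at time $C\in[p_i,T]$ costs $c_i(C)\ge0$. Each $c_i$ is continuous and piecewise linear, with integer breakpoints and at most $\kappa$ segments. The minimum total cost is OPT.

In the earliness-tardiness problem (ETSP), we have $\kappa=2$ and
$$c_i(C)=\max\big(\alpha_i(d_i-C),\ \beta_i(C-d_i)\big),$$
with integer due dates $d_i\ge1$ and real penalties $\alpha_i,\beta_i\ge0$. As in [11], its horizon is $T=\max_i d_i+\sum_i p_i$.

A *rate* is a piecewise linear function $f_i:[0,T]\to\mathbb R$. It may be discontinuous and have arbitrary real breakpoints. Its number of segments is $\|f_i\|$. The family $\boldsymbol f=(f_1,\ldots,f_n)$ is *admissible* if
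$$\int_{C-p_i}^{C}f_i(t)\,dt\le c_i(C)\qquad\forall i,\ \forall C\in[p_i,T].\tag{1}$$
This is condition (9) of [11]. The problem CAP assigns to the tasks disjoint finite unions of intervals $S_i\subset[0,T]$, of lengths $p_i$, so as to minimize $\sum_i\int_{S_i}f_i$. Idle time is free. By (1), its value $\mathrm{CAP}(\boldsymbol f)$ is at most OPT. We set
$$B_k=\sup\{\mathrm{CAP}(\boldsymbol f):\ \boldsymbol f\text{ admissible},\ \|f_i\|\le k\ \ \forall i\}.$$
Zero rates are admissible, so $B_k\ge0$.

We call $[t-1,t]$ the *slot* $t$. The time-indexed relaxation [13] has a variable $\xi_{iC}\ge0$ for each task $i$ and each integer $C\in[p_i,T]$:
$$\begin{array}{lll}
\mathrm{LP}=\min&\sum_{i,C}c_i(C)\,\xi_{iC}&\\
\qquad\ \ \text{s.t.}&\sum_C\xi_{iC}=1&\forall i,\\
&\sum_i\sum_{C:\,C-p_i<t\le C}\xi_{iC}\le1&\forall t\in\{1,\ldots,T\}.
\end{array}$$

Other transportation costs for ETSP were proposed by Bülbül, Kaminsky and Yano [4]. Coarser time grids appear in the bucket-indexed formulation [3] and, for nondecreasing costs, in interval-indexed relaxations such as [5]. The sizes of these grids depend on the numerical data.

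Sylvester's sequence is defined by $s_1=2$ and $s_{r+1}=1+s_1\cdots s_r$. By induction, for $r\ge0$,
$$\sum_{i=1}^r\frac1{s_i}=1-\frac1{s_{r+1}-1},\qquad s_{r+2}-1=s_{r+1}(s_{r+1}-1)\ge2^{2^r}.\tag{2}$$
It is a classical source of extremal examples in bin packing [8] and for lattice simplices with one interior lattice point [15, 7, 2]. Section 3.1 borrows from the latter theory.

### 2.2 The dual problems

For $\boldsymbol u\in\mathbb R^n$, let
$$U_i=p_iu_i,\qquad\lambda(t)=\max\big(0,\ u_1-f_1(t),\ldots,u_n-f_n(t)\big).$$
We write $\lambda(J)$ or $\lambda[t_1,t_2]$ for the integral of $\lambda$ over an interval. Sourd's duality theorem [11, Theorem 1 and Section 3.1] states that
$$\mathrm{CAP}(\boldsymbol f)=\sup_{\boldsymbol u}q(\boldsymbol u),\qquad q(\boldsymbol u)=\sum_iU_i-\lambda[0,T].\tag{3}$$
If $\boldsymbol f$ is admissible, integrating $u_i\le f_i+\lambda$ gives
$$U_i\le c_i(C)+\lambda[C-p_i,C]\qquad\forall i,\ \forall C\in[p_i,T].\tag{4}$$

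A *certificate* is a pair $(\boldsymbol U,\Lambda)$ with the following properties. The vector $\boldsymbol U$ is in $\mathbb R^n$. The function $\Lambda:[0,T]\to\mathbb R$ is continuous, nondecreasing and piecewise linear, with integer breakpoints and $\Lambda(0)=0$. Finally,
$$\Lambda(C)-\Lambda(C-p_i)\ge U_i-c_i(C)\qquad\forall i,\ \forall C\in[p_i,T].\tag{5}$$
It suffices to check (5) for integer $C$, since both sides are affine on each slot. The *value* of the certificate is $\sum_iU_i-\Lambda(T)$.

The dual of the time-indexed relaxation asks for a certificate of maximum value: the slope of $\Lambda$ on slot $t$ is the multiplier of the $t$-th capacity constraint. The next lemma therefore contains the identity $B_T=\mathrm{LP}$, which is essentially the theorem of Pan and Shi [9].

**Lemma 1.** *We have $B_k\le\mathrm{LP}$ for every $k$. If $(\boldsymbol U,\Lambda)$ is a certificate and $\Lambda$ has at most $k$ segments, then $B_k$ is at least its value.*

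*Proof.* Multiply (4) by an optimal solution $\xi_{iC}$ and sum. This gives $q(\boldsymbol u)\le\mathrm{LP}$, and the first claim follows from (3).

For the second claim, take $f_i=U_i/p_i-\Lambda'$. These rates are piecewise constant with at most $k$ segments, and they are admissible by (5). For $u_i=U_i/p_i$ we have $\lambda=\Lambda'$, so $q(\boldsymbol u)$ is the value of the certificate. □

## 3 Simplifying the dual solution

**Theorem 2.** *Let $0<\epsilon<1$. Every instance of Section 2.1 has a certificate of value at least $(1-\epsilon)\,\mathrm{LP}$ in which $\Lambda$ has at most*
$$s_{n+2}\left(\frac{96\,\kappa\,n^3}{\epsilon^2}\right)^{2n+1}$$
*segments.*

Rounding an optimal certificate is not enough, because its value may be a tiny difference between two huge numbers. We first modify the multipliers $U_i$ so that a task repeated many times generates a reserve. This reserve then pays for treating the task as divisible.

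We write $z^+=\max(z,0)$. The all-one vector is $\boldsymbol 1$ and the $j$-th unit vector is $\boldsymbol e_j$.

### 3.1 Two arithmetic lemmas

The first lemma is known; see Averkov, Krümpelmann and Nill [2]. We include a proof along the lines of Soundararajan [10].

**Lemma 3.** *Let $x_1\ge\cdots\ge x_r>0$ satisfy $x_1\cdots x_k\le1-(x_1+\cdots+x_k)$ for all $1\le k\le r$. Then $1-\sum_ix_i\ge1/(s_{r+1}-1)$.*

*Proof.* Let $y_i=1/s_i$. By (2), we must show that $\sum x_i\le\sum y_i$. We use induction on $r$, the case $r=0$ being trivial. If the inequality fails, then
$$\prod x_i\le1-\sum x_i<1-\sum y_i=\prod y_i .$$
Let $\ell$ be the largest index with $\prod_{i=\ell}^rx_i<\prod_{i=\ell}^ry_i$. By its maximality, $\sum_{i=\ell}^k\ln(y_i/x_i)>0$ for all $\ell\le k\le r$. Since the $x_i$ are nonincreasing, summation by parts gives
$$\sum_{i=\ell}^r(y_i-x_i)\ge\sum_{i=\ell}^rx_i\ln\frac{y_i}{x_i}\ge0 .$$
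By induction, $\sum_{i<\ell}(y_i-x_i)\ge0$ as well, a contradiction. □

The next lemma shows that a multiplier can be set to zero at a cost comparable to its own size, even if other multipliers are much larger. Its use of Minkowski's theorem, including the determinant below, comes from the work of Hensley [7] and Averkov [1] on barycentric coordinates. Splitting integer vectors off a real vector is in the spirit of Frank and Tardos [6].

**Lemma 4.** *Let $U_1\ge\cdots\ge U_n\ge0$ and $1\le j\le n$. There is a vector $\boldsymbol W$ such that*

1. *$\boldsymbol 0\le\boldsymbol W\le\boldsymbol U$, and $W_i=0$ for $i\ge j$;*
2. *$\boldsymbol W\cdot\boldsymbol b\le(\boldsymbol U\cdot\boldsymbol b)^+$ for every integer vector $\boldsymbol b\ge-\boldsymbol 1$;*
3. *$\sum_i(U_i-W_i)\le n(s_j-1)U_j$.*

*Proof.* If $U_j=0$, take $\boldsymbol W=\boldsymbol U$. Assume $U_j>0$. The vectors satisfying conditions 1 and 2 form a compact set containing $\boldsymbol 0$. Choose one that maximizes $\sum_iW_i$, and let
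$$\rho=\sum_i(U_i-W_i)>0,\qquad\boldsymbol x=(\boldsymbol U-\boldsymbol W)/\rho .$$
We claim that every nonempty set $I\subseteq\{i<j:x_i>0\}$ satisfies
$$\prod_{i\in I}x_i\le1-\sum_{i\in I}x_i.\tag{6}$$

Suppose not. The linear forms $V_i/x_i-\sum_{k\in I}V_k$, for $i\in I$, have determinant
$$\Big(1-\sum_{i\in I}x_i\Big)\Big/\prod_{i\in I}x_i .$$
It is less than 1, and it is positive because $x_j>0$. By Minkowski's theorem, there are a nonzero vector $\boldsymbol V\in\mathbb Z^I$ and a number $\theta\in[0,1)$ such that
$$|V_i/x_i-v|\le\theta\quad\forall i\in I,\qquad\text{where }v=\sum_{k\in I}V_k .$$
If $v=0$, then $|V_i|<1$ for all $i$, which is impossible. After a change of sign, we may thus assume $v\ge1$. Extending $\boldsymbol V$ by zeros, we obtain $\boldsymbol 0\le\boldsymbol V\le(v+\theta)\boldsymbol x$.

Let $\tau=\rho(1-\theta)/(v+\theta)$ and $\boldsymbol W'=\boldsymbol W+\tau\boldsymbol V$. Since $\tau\boldsymbol V\le\rho\boldsymbol x$, the vector $\boldsymbol W'$ satisfies condition 1.

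Consider an integer vector $\boldsymbol b\ge-\boldsymbol 1$. If $\boldsymbol V\cdot\boldsymbol b\le0$, then $\boldsymbol W'\cdot\boldsymbol b\le\boldsymbol W\cdot\boldsymbol b\le(\boldsymbol U\cdot\boldsymbol b)^+$. Otherwise $\boldsymbol V\cdot\boldsymbol b\ge1$ by integrality. The inequality $\boldsymbol V\cdot(\boldsymbol b+\boldsymbol 1)\le(v+\theta)\,\boldsymbol x\cdot(\boldsymbol b+\boldsymbol 1)$ then gives
$$(1-\theta)\,\boldsymbol V\cdot\boldsymbol b\le\boldsymbol V\cdot\boldsymbol b-\theta\le(v+\theta)\,\boldsymbol x\cdot\boldsymbol b .$$
Hence $\boldsymbol W'\cdot\boldsymbol b\le\boldsymbol W\cdot\boldsymbol b+\rho\,\boldsymbol x\cdot\boldsymbol b=\boldsymbol U\cdot\boldsymbol b$. So $\boldsymbol W'$ also satisfies condition 2. This contradicts the choice of $\boldsymbol W$ and proves (6).

Now apply Lemma 3 to the positive numbers among $x_1,\ldots,x_{j-1}$, sorted in nonincreasing order. We get
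$$\frac1{s_j-1}\le\sum_{i\ge j}x_i=\frac1\rho\sum_{i\ge j}U_i\le\frac{nU_j}\rho,$$
which is condition 3. □

### 3.2 Multipliers with a reserve

A *pseudo-schedule* $P$ [14] is a set of non-overlapping copies of the tasks in $[0,T]$, with integer completion times. A task may be used any number of times. Let $a_j(P)$ be the number of copies of task $j$, and let $c(P)$ be the total cost of the copies. We set
$$N=\lceil n/\epsilon\rceil,\qquad M_j=n(s_j-1).$$

**Lemma 5.** *The tasks can be numbered, and a vector $\boldsymbol Y\ge\boldsymbol 0$ chosen, so that every pseudo-schedule $P$ satisfies*
$$\boldsymbol Y\cdot\boldsymbol a(P)-c(P)+\frac1N\sum_jY_j\big(a_j(P)-M_j\big)^+\le Z,\tag{7}$$
*where $Z=\sum_jY_j-(1-\epsilon)\,\mathrm{LP}$.*

*Proof.* Costs are nonnegative, so LP does not change if its equalities are relaxed to $\sum_C\xi_{iC}\ge1$. Hence there is a certificate $(\boldsymbol U,\Lambda)$ of value LP with $\boldsymbol U\ge\boldsymbol 0$. Number the tasks so that $U_1\ge\cdots\ge U_n$. Let $\boldsymbol W^j$ be the vector given by Lemma 4 for the index $j$, and define
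$$\boldsymbol Y=(1-\epsilon)\boldsymbol U+\frac\epsilon n\sum_j\boldsymbol W^j .$$

Fix $P$, and write $\boldsymbol a=\boldsymbol a(P)$ and $\boldsymbol b=\boldsymbol a-\boldsymbol 1$. Summing (5) over the copies gives $\boldsymbol U\cdot\boldsymbol a-c(P)\le\Lambda(T)$, that is,
$$\boldsymbol U\cdot\boldsymbol b+\mathrm{LP}\le c(P).\tag{8}$$
Conditions 1 and 3 of Lemma 4 give $(\boldsymbol U-\boldsymbol W^j)\cdot\boldsymbol b\ge U_j(a_j-M_j)$. Together with condition 2 and (8), this yields
$$\boldsymbol W^j\cdot\boldsymbol b+U_j(a_j-M_j)^+\le(\boldsymbol U\cdot\boldsymbol b)^+\le c(P).\tag{9}$$
Add (8) with weight $1-\epsilon$ and the $n$ inequalities (9) with weight $\epsilon/n$ each. Since $\boldsymbol 0\le\boldsymbol Y\le\boldsymbol U$ and $1/N\le\epsilon/n$, we obtain (7). □

### 3.3 A longest path problem

We call $\pi_j(C)=Y_j-c_j(C)$ the *profit* of a copy of $j$ completing at $C$. For integer $C\in[p_j,T]$, let $\hat\pi_j(C)$ be $\pi_j(C)^+$ rounded up to a multiple of $Y_j/N$. We set $\hat\pi_j(C)=0$ for all other integers, and everywhere if $Y_j=0$. For integer $t$, let
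$$g_j(t)=\frac1{p_j}\max_{t\le C<t+p_j}\hat\pi_j(C).$$
Then
$$0\le p_jg_j(t)\le Y_j,\qquad\sum_{t=C-p_j+1}^{C}g_j(t)\ge\pi_j(C).\tag{10}$$

An integer $t$ is a *change point* of a function if its values at $t$ and $t+1$ differ. On each segment of $c_j$, the function $\hat\pi_j$ is monotone and takes at most $N+1$ values. It thus has at most $\kappa N+2$ change points. If $t$ is a change point of $g_j$, then $t$ or $t+p_j-1$ is a change point of $\hat\pi_j$.

The *anchors* are $0$, $T$, the breakpoints of the $c_j$, and the change points of the $\hat\pi_j$ and $g_j$ that lie in $[0,T]$. Their number is at most
$$2+n\big(\kappa+3(\kappa N+2)\big)\le A:=12\,n\kappa N .$$

Let $K_j=M_j+AN$. A *state* is a vector of $\mathcal S=\prod_j\{0,\ldots,K_j\}$. Task $j$ is *saturated* in state $\boldsymbol a$ if $a_j=K_j$. Let $\gamma_{\boldsymbol a}(t)$ be the maximum of $g_j(t)$ over the saturated tasks, or $0$ if there is none.

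We build a network with a node $(\boldsymbol a,t)$ for each state $\boldsymbol a$ and each integer $t\in[\boldsymbol p\cdot\boldsymbol a,T]$. Whenever both ends exist, it has

- a *copy arc* from $(\boldsymbol a,C-p_j)$ to $(\boldsymbol a+\boldsymbol e_j,C)$, of length $\pi_j(C)$;
- a *slot arc* from $(\boldsymbol a,t-1)$ to $(\boldsymbol a,t)$, of length $\gamma_{\boldsymbol a}(t)$.

The first $K_j$ copies of task $j$ are thus rigid, after which the task becomes divisible. Every node is reachable from $(\boldsymbol 0,0)$. Let $\Psi_{\boldsymbol a}(t)$ be the length of a longest path from $(\boldsymbol 0,0)$ to $(\boldsymbol a,t)$.

**Lemma 6.** *For every node $(\boldsymbol a,T)$, we have $\Psi_{\boldsymbol a}(T)\le Z$.*

*Proof.* Among the longest paths to $(\boldsymbol a,T)$, choose one that minimizes the sum of the completion times of its copy arcs. A *block* is a maximal sequence of consecutive copy arcs. We first show that the time interval $[t_1,t_2]$ of each block contains an anchor.

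Suppose it does not. Then $0<t_1$ and $t_2<T$. The block is therefore preceded by a slot arc in some state $\boldsymbol a'$ and followed by a slot arc in some state $\boldsymbol a''$, and it can be moved by one unit in either direction. Moving it to the left or to the right changes the length of the path by, respectively,
$$-\gamma_{\boldsymbol a'}(t_1)+\gamma_{\boldsymbol a''}(t_2)+\sum\big(\pi_j(C-1)-\pi_j(C)\big),$$
$$\gamma_{\boldsymbol a'}(t_1+1)-\gamma_{\boldsymbol a''}(t_2+1)+\sum\big(\pi_j(C+1)-\pi_j(C)\big),$$
where the sums run over the copies $(j,C)$ of the block. As $[t_1,t_2]$ contains no anchor, these two quantities are opposite. Neither is positive, so both are zero. The move to the left then contradicts the choice of the path.

It follows that the slot arcs between two consecutive anchors, if any, form a single run $t_1+1,\ldots,t_2$ in a single state. There are at most $A$ such runs. All the functions $\hat\pi_j$ and $g_j$ are constant on each of them.

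Consider a run whose arcs have length $g>0$. Then $g=g_j$ for some task $j$ that is saturated in the state of the run, and hence in $\boldsymbol a$. Replace the run by $r=\lfloor(t_2-t_1)/p_j\rfloor$ consecutive copies of $j$, starting at $t_1$. If $r\ge1$, the definition of $g_j(t_1+1)$ shows that $p_jg$ is the constant value of $\hat\pi_j$ on the run. Each new copy then has profit at least $p_jg-Y_j/N$. In all cases, the run has length
$$(t_2-t_1)g\le rp_jg+Y_j,$$
which exceeds the profit of the new copies by at most $Y_j(r/N+1)$.

Let $P$ consist of the copies on the path and all the new copies, and let $r_j$ be the number of new copies of $j$. Then
$$\Psi_{\boldsymbol a}(T)\le\boldsymbol Y\cdot\boldsymbol a(P)-c(P)+\sum_{j:\,a_j=K_j}Y_j\Big(\frac{r_j}N+A\Big).$$
For a saturated task, $a_j(P)=M_j+AN+r_j$, so $r_j/N+A=(a_j(P)-M_j)/N$. The lemma now follows from (7). □

### 3.4 Building the certificate

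*Proof of Theorem 2.* For each state $\boldsymbol a$ with $\boldsymbol p\cdot\boldsymbol a\le T$, define the grid
$$G_{\boldsymbol a}=\{t+\boldsymbol p\cdot(\boldsymbol a-\boldsymbol a'):\ t\text{ an anchor},\ \boldsymbol a'\in\mathcal S\}\cap[\boldsymbol p\cdot\boldsymbol a,T].$$
It contains both ends of $[\boldsymbol p\cdot\boldsymbol a,T]$ and every anchor in this interval. Moreover, whenever both grids are defined,
$$G_{\boldsymbol a+\boldsymbol e_j}=(G_{\boldsymbol a}+p_j)\cap[0,T].\tag{11}$$

Let $\Phi_{\boldsymbol a}$ be the linear interpolation of $\Psi_{\boldsymbol a}$ at the points of $G_{\boldsymbol a}$. We claim that, like the $\Psi_{\boldsymbol a}$, these functions satisfy the inequality of every arc:
$$\Phi_{\boldsymbol a}(t)\ge\Phi_{\boldsymbol a}(t-1)+\gamma_{\boldsymbol a}(t),\tag{12}$$
$$\Phi_{\boldsymbol a+\boldsymbol e_j}(C)\ge\Phi_{\boldsymbol a}(C-p_j)+\pi_j(C).\tag{13}$$
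On the slots between two consecutive points of $G_{\boldsymbol a}$, the function $\gamma_{\boldsymbol a}$ is constant and the slope of $\Phi_{\boldsymbol a}$ is the average increment of $\Psi_{\boldsymbol a}$. This gives (12). By (11), inequality (13) holds at the points of $G_{\boldsymbol a+\boldsymbol e_j}$, and its three terms are affine between consecutive such points. So it holds throughout.

For integer $t\in[0,T]$, let
$$\Lambda(t)=\max\{\Phi_{\boldsymbol a}(t):\ \boldsymbol a\in\mathcal S,\ \boldsymbol p\cdot\boldsymbol a\le t\},$$
and extend $\Lambda$ linearly on each slot. Then $\Lambda(0)=0$, the function $\Lambda$ is nondecreasing by (12), and $\Lambda(T)\le Z$ by Lemma 6.

Given a task $j$ and an integer $C\in[p_j,T]$, let $\boldsymbol a$ attain the maximum at $C-p_j$. If $a_j<K_j$, then (13) gives $\Lambda(C)\ge\Lambda(C-p_j)+\pi_j(C)$. If $a_j=K_j$, the same inequality follows from (12) and (10). Hence $(\boldsymbol Y,\Lambda)$ is a certificate, of value at least $\sum_jY_j-Z=(1-\epsilon)\,\mathrm{LP}$.

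It remains to count the segments. The union $G$ of all the grids satisfies
$$|G|\le A\prod_j(2K_j+1)\le2^nA\,|\mathcal S| .$$
Let $t_1<t_2$ be consecutive points of $G$. On the integers $t_1,\ldots,t_2-1$, the function $\Lambda$ is the maximum of a fixed family of at most $|\mathcal S|$ affine functions. These integers therefore split into at most $|\mathcal S|$ intervals on which $\Lambda$ is affine. Each interval accounts for at most one segment, and the slot that follows it for one more. Thus $\Lambda$ has at most $2^{n+1}A|\mathcal S|^2$ segments.

Since $AN\ge n+1$, we have $K_j+1\le ANs_j$, so $|\mathcal S|\le(AN)^n(s_{n+1}-1)$. By (2), the number of segments is at most $s_{n+2}(2AN)^{2n+1}$. Finally, $N\le2n/\epsilon$ gives $2AN\le96\,\kappa n^3/\epsilon^2$. □

## 4 Lower bounds for earliness-tardiness scheduling

### 4.1 Forcing a rate to oscillate

All our instances contain an interval whose length is $L+\frac12$ times the processing time of some task. A good bound must recognize that the extra half is useless, wherever it is placed.

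**Lemma 7.** *Let $\boldsymbol f$ be admissible, let $\boldsymbol u\in\mathbb R^n$, and let $h,L\ge1$ be integers. Suppose that an interval $[R,D]\subseteq[0,T]$ is divided into consecutive intervals $J_0,\ldots,J_{2L}$ of length $h$. Let $x$ be a task with $p_x=2h$ that costs nothing when it is processed inside $[R,D]$. Then $\|f_x\|\ge L+1$ under either of the following conditions:*

1. *$\lambda(J_{2k})<U_x/2$ for all $0\le k\le L$;*
2. *$\lambda[R,D]<(L+\frac12)U_x$.*

*Proof.* The complement of $J_{2k}$ in $[R,D]$ is tiled by $L$ zero-cost positions of $x$. By (4), $\lambda(J_{2k})\le\lambda[R,D]-LU_x$. So the second condition implies the first.

Under the first condition,
$$\int_{J_{2k}}f_x\ge hu_x-\lambda(J_{2k})>0 .$$
For $k<L$, admissibility gives $\int_{J_{2k}\cup J_{2k+1}}f_x\le0$, and hence $\int_{J_{2k+1}}f_x<0$. Each $J_k$ therefore has an interior point, not a breakpoint, where $f_x$ has the sign of $(-1)^k$. An affine function is monotone, so a segment of $f_x$ contains at most two of these $2L+1$ points. □

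### 4.2 Instances with a zero bound

Let $m\ge0$, and let $h,\ell_1,\ldots,\ell_m$ be positive integers. Set
$$L=1+\sum_{i=1}^m\ell_i,\qquad R=4h,\qquad D=R+(2L+1)h .$$
The instance $\mathcal I(h;\ell_1,\ldots,\ell_m)$ has the following $n=m+4$ tasks.

| task | processing time | due date | $\alpha$ | $\beta$ |
|---|---|---|---|---|
| $i=1,\ldots,m$ | $2h\ell_i$ | $D$ | 0 | 2 |
| $x$ and $y$ | $2h$ | $D$ | 0 | 2 |
| $z$ | $1$ | $2h$ | 0 | 1 |
| $w$ | $2h$ | $4h$ | 1 | 1 |

When $w$ is on time, it separates the windows $[0,2h]$ and $[R,D]$. If $z$ is also on time, the remaining tasks do not fit before $D$. With preemption they do fit, because the last $h$ units of $[R,D]$ become usable.

**Lemma 8.** *Every such instance has $\mathrm{OPT}=\mathrm{LP}=1$.*

*Proof.* Process $z,y,w,x,1,\ldots,m$ in this order from time 0, without idle time. Task $w$ is late by one unit, and the last task ends at $4h+1+2hL\le D$. This schedule has integer completion times and cost 1. By Lemma 1, it remains to give a certificate of value 1.

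Let $\varphi(t)=0$ for $t\le3h$. For $t\ge3h$, let $\varphi(t)$ be the distance from $t$ to the nearest odd multiple of $h$. Then $\varphi$ is 1-Lipschitz and $\varphi(D)=0$. Define
$$\Lambda(t)=\begin{cases}t+\varphi(t)&\text{if }t\le D,\\ D&\text{if }t\ge D,\end{cases}\qquad U_w=3h,\qquad U_i=p_i\quad(i\ne w).$$
The function $\Lambda$ is nondecreasing and $\sum_iU_i=D+1$, so the value is 1. We now check (5).

Let $p$ be a positive multiple of $2h$, so that $\varphi(C-p)\le\varphi(C)$. For $C\le D$, this gives
$$\Lambda(C)-\Lambda(C-p)\ge p.\tag{14}$$
For $C>D$, we have $\Lambda(C-p)\le C-p+\varphi(C)$ and $\varphi(C)\le C-D$. Hence $\Lambda(C)-\Lambda(C-p)\ge p-2(C-D)$. This settles the tasks $1,\ldots,m,x,y$.

For $z$, the left side of (5) equals 1 when $C\le3h$. When $C\ge3h$, we have $c_z(C)\ge1=U_z$.

For $w$, the left side of (5) equals $3h-|C-4h|$ when $|C-4h|\le h$. For the other values $C\le D$, we use (14) and $c_w(C)\ge h$. For $C>D\ge7h$, we have $c_w(C)\ge3h=U_w$. □

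**Theorem 9.** *For every $n\ge4$, there are two instances of ETSP with $n$ tasks, penalties in $\{0,1,2\}$ and $\mathrm{OPT}=\mathrm{LP}=1$, such that*

1. *in the first one, $B_k=0$ for all $k<s_{n-3}$;*
2. *in the second one, $T=2^{n-1}+6$ and $B_k=0$ for all $k<(T-6)/4$.*

*Proof.* Consider any instance $\mathcal I(h;\ell_1,\ldots,\ell_m)$ with $m=n-4$, and admissible rates with $\mathrm{CAP}(\boldsymbol f)>0$. By (3), $q(\boldsymbol u)>0$ for some $\boldsymbol u$. Tasks $x$ and $y$ have the same data, so we may assume $U_x\ge U_y$.

Let $F=\lambda[0,2h]$ and $H=\lambda[R,D]$. Applying (4) to zero-cost positions gives
$$U_w\le\lambda[2h,4h],\qquad 2hU_z\le F,\qquad U_x\le F .$$
Since $q(\boldsymbol u)>0$, we have $F+H<\sum_{i=1}^mU_i+2U_x+F/(2h)$. Using $U_x\le F$, we obtain
$$H<\sum_{i=1}^mU_i+\Big(1+\frac1{2h}\Big)U_x.\tag{15}$$

*First instance.* Take $h=s_{m+1}-1$ and $\ell_i=h/s_i$. These are integers, and (2) gives $L=h$. Task $i$ has $s_i$ disjoint zero-cost positions in $[R,D]$, so $U_i\le H/s_i$ by (4). Hence $\sum_{i=1}^mU_i\le(1-1/L)H$, and (15) yields
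$$H<\Big(L+\frac12\Big)U_x .$$
By Lemma 7, $\|f_x\|\ge L+1=s_{n-3}$.

*Second instance.* Take $h=1$ and $\ell_i=2^i$. Then $L=2^{m+1}-1$ and $T=4L+10=2^{n-1}+6$. Divide $[R,D]$ as in Lemma 7, and let $0\le k\le L$. By the binary expansion of $k$, some subset of the tasks $x,1,\ldots,m$ has total length $2k$. This subset fills the part of $[R,D]$ before $J_{2k}$, and its complement fills the part after $J_{2k}$. By (4) and (15),
$$\lambda(J_{2k})\le H-U_x-\sum_{i=1}^mU_i<U_x/2 .$$
By Lemma 7, $\|f_x\|\ge L+1=(T-6)/4$. □

**Remark 1.** *The zero penalties are not essential. Replace them by $\eta/(nT)$, for any $\eta>0$. Then $\mathrm{LP}\ge1$, and each cost increases by at most $\eta/n$. If $\boldsymbol f$ is admissible for the new instance, the rates $f_i-\eta/(np_i)$ are admissible for the old one. Hence $B_k\le\eta$ for the same values of $k$.*

### 4.3 The number of segments and the precision

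Theorems 2 and 9 together locate the threshold.

**Corollary 10.** *Let $n\ge4$ and $\epsilon_n=14\,n^{3/2}\,2^{-2^n/(4n+2)}$. Over the instances of ETSP with $n$ tasks and $\mathrm{LP}>0$, the infimum of $B_k/\mathrm{LP}$ is $0$ if $k<s_{n-3}$, and it is at least $1-\epsilon_n$ if $k\ge s_{n+3}$.*

*Proof.* The first claim follows from Theorem 9. The second is trivial if $\epsilon_n\ge1$. Otherwise, apply Theorem 2 with $\kappa=2$ and $\epsilon=\epsilon_n$. By (2),
$$(192\,n^3/\epsilon_n^2)^{2n+1}\le2^{2^n}\le s_{n+2}-1 .$$
The certificate thus has at most $s_{n+2}(s_{n+2}-1)<s_{n+3}$ segments, and Lemma 1 applies. □

Although $\epsilon_n$ decreases doubly exponentially, no number of segments depending only on the number of tasks always gives LP exactly.

**Theorem 11.** *For every $k\ge1$, there is an instance of ETSP with three tasks such that $\mathrm{LP}>0$ and $B_k\le\big(1-\frac1{2k+1}\big)\mathrm{LP}$.*

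*Proof.* Let $D=2k+1$ and $Q=D+1$, and consider the following tasks.

| task | processing time | due date | $\alpha$ | $\beta$ |
|---|---|---|---|---|
| $x$ | $2$ | $D$ | 0 | $Q$ |
| $y$ | $D$ | $D$ | 0 | 1 |
| $w$ | $1$ | $D+1$ | $Q$ | $Q$ |

Let $\Lambda$ have slope $Q/k$ on the slots $2,4,\ldots,2k$, slope $Q$ on the slot $D+1$, and slope 0 elsewhere. Give $x$, $y$ and $w$ the multipliers $Q/k$, $Q$ and $Q$. An integer position of cost at least $Q$ satisfies (5) trivially. In every other integer position:

- $x$ covers one of the slots $2,4,\ldots,2k$;
- $y$ covers either all of these slots or the slot $D+1$;
- $w$ covers the slot $D+1$.

So this is a certificate, and $\mathrm{LP}\ge Q/k$.

Now let $\boldsymbol f$ be admissible with $\|f_x\|\le k$. Take any $\boldsymbol u$, and let $H=\lambda[0,D]$. Lemma 7, with $R=0$, $h=1$ and $L=k$, gives $U_x\le H/(k+\frac12)$. Applying (4) to $w$ at $C=D+1$, and to $y$ at $C=D$ and $C=2D+1$, gives
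$$U_w\le\lambda[D,D+1],\qquad U_y\le\min(H,Q)+\lambda[D+1,T].$$
Therefore
$$q(\boldsymbol u)\le\frac H{k+\frac12}-H+\min(H,Q).$$
The right side is largest at $H=Q$, where it equals $\big(1-\frac1{2k+1}\big)Q/k$. The theorem follows from (3). □

**Remark 2.** *Partition the slots into $k$ intervals, and replace the capacity constraints of the time-indexed relaxation by their sum over each interval. The dual solutions of this aggregated program are the certificates that are affine on each interval. Hence Corollary 10 also holds with $B_k$ replaced by the value of the best aggregation into at most $k$ intervals.*

## 5 Conclusion

The continuous assignment bound can approach the time-indexed bound with a number of segments that does not depend on the horizon. For any fixed relative error below 1, this number is $2^{2^{n\pm O(1)}}$ in the worst case for ETSP. In particular, no rule that produces polynomially many segments guarantees a positive fraction of the time-indexed bound, even on instances where that bound is exact.

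These results measure the size of the rates as explicit lists of segments, which is the representation used in [11]. They do not bound the running time of algorithms that use implicit representations, and our construction of a short certificate starts from an optimal time-indexed dual solution.

Two quantitative questions remain open. One is the position of the threshold between $s_{n-3}$ and $s_{n+3}$. The other is whether the exponent of $1/\epsilon$ in Theorem 2, which must be at least 1 by Theorem 11, can be made independent of $n$.

## References

[1] G. Averkov. On the size of lattice simplices with a single interior lattice point. *SIAM Journal on Discrete Mathematics*, 26:515–526, 2012.

[2] G. Averkov, J. Krümpelmann, and B. Nill. Largest integral simplices with one interior integral point: solution of Hensley's conjecture and related results. *Advances in Mathematics*, 274:118–166, 2015.

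[3] N. Boland, R. Clement, and H. Waterer. A bucket indexed formulation for nonpreemptive single machine scheduling problems. *INFORMS Journal on Computing*, 28:14–30, 2016.

[4] K. Bülbül, P. Kaminsky, and C. Yano. Preemption in single machine earliness/tardiness scheduling. *Journal of Scheduling*, 10:271–292, 2007.

[5] M. Cheung, J. Mestre, D.B. Shmoys, and J. Verschae. A primal-dual approximation algorithm for min-sum single-machine scheduling problems. *SIAM Journal on Discrete Mathematics*, 31:825–838, 2017.

[6] A. Frank and É. Tardos. An application of simultaneous Diophantine approximation in combinatorial optimization. *Combinatorica*, 7:49–65, 1987.

[7] D. Hensley. Lattice vertex polytopes with interior lattice points. *Pacific Journal of Mathematics*, 105:183–191, 1983.

[8] F.M. Liang. A lower bound for on-line bin packing. *Information Processing Letters*, 10:76–79, 1980.

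[9] Y. Pan and L. Shi. On the equivalence of the max-min transportation lower bound and the time-indexed lower bound for single-machine scheduling problems. *Mathematical Programming*, 110:543–559, 2007.

[10] K. Soundararajan. Approximating 1 from below using $n$ Egyptian fractions. arXiv:math/0502247, 2005.

[11] F. Sourd. The continuous assignment problem and its application to preemptive and non-preemptive scheduling with irregular cost functions. *INFORMS Journal on Computing*, 16:198–208, 2004.

[12] F. Sourd and S. Kedad-Sidhoum. The one-machine problem with earliness and tardiness penalties. *Journal of Scheduling*, 6:533–549, 2003.

[13] J.P. Sousa and L.A. Wolsey. A time indexed formulation of non-preemptive single machine scheduling problems. *Mathematical Programming*, 54:353–367, 1992.

[14] J.M. van den Akker, C.A.J. Hurkens, and M.W.P. Savelsbergh. Time-indexed formulations for machine scheduling problems: column generation. *INFORMS Journal on Computing*, 12:111–124, 2000.

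[15] J. Zaks, M.A. Perles, and J.M. Wills. On lattice polytopes having interior lattice points. *Elemente der Mathematik*, 37:44–46, 1982.
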